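# Side Information and Edit Robustness in Watermarking Large Language Models: A Max-Min Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a large language model (LLM) couples the generated text with randomness shared with a detector. Tsur et al. split this randomness into a public part and a secret with $k$ values, and showed how $k$ limits detection. We show that $k$ also governs robustness to editing.

We consider one text of $n$ tokens from a worst-case model with a fixed positive min-entropy per token. The watermark must preserve the text distribution given the public randomness. The attacker is computationally unbounded and knows everything except the secret. Let the false-alarm probability be $\alpha=e^{-\ell}\le 1/100$ and the miss probability be $\beta\in[\alpha,1/4]$. If $k\ge 2/\alpha$ and $n$ exceeds a constant multiple of $\ell$, the largest expected number of substitutions that a watermark can withstand is of order
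$$
\beta\,\min\Big\{n,\ \frac n\ell\log\Big(1+\sqrt{\alpha k\ell/n}\Big)\Big\},
$$
with constants depending only on the min-entropy. At fixed error probabilities this is $\min\{\sqrt{nk},n\}$. Distorting the text distribution by up to $1/2$ in total variation does not change the order. With insertions and deletions, the law holds up to a factor $O(\log n)$ once $n\gtrsim\ell\log n$.

The converse rests on an attack that defeats all $k$ tests at once. The matching scheme applies the correlated channel to a locality-sensitive partition at a secret location.

## 1 Introduction

An LLM produces a text by drawing each token from a distribution that depends on the preceding ones. A watermark correlates these draws with shared randomness, so that a detector can recognize the text without access to the model [1–7]. The text then passes through the hands of a user, who may want the watermark gone. There are thus three steps:

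1. *Generation:* Alice samples a text $X$ using secret side information $S$ and public randomness $B$.
2. *Editing:* Charlie sees $X$ and $B$, and outputs a nearby text $Y$.
3. *Detection:* Bob decides from $(Y,S,B)$ whether the text was watermarked.

Tsur, Long, Verdun, Hsu, Permuter and Calmon [1] analyzed the first and third steps for one token. Their formulation separates $S$, which takes $k$ values, from $B$, which is unlimited. In it, Charlie only observes. If he cannot perceive the watermark, Bob's probability of a correct decision under equal priors is at most $1-1/(2k)$. Their correlated channel (CC) watermark approaches this bound by coupling $S$ with a public random partition. They name sequences, positive perception and adversarial robustness as directions left open.

Editing changes the role of the secret. Suppose that CC is applied to a whole text with a fully random partition. Then $k\approx1/\alpha$ values give false-alarm probability $\alpha$, but one edit destroys the watermark. Applying CC afresh to each token spreads the signal out, but uses exponentially many secret values. This paper describes the range between these extremes.

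### 1.1 Main Contributions

We determine, up to constant factors, the largest expected number $r^\star$ of adversarial substitutions that a watermark for a single text can withstand (Theorem 1). The maximum is over all couplings, tests and public randomness. The minimum is over all attacks and all models with a given min-entropy per token. Fix that min-entropy, and let $\alpha=e^{-\ell}\le1/100$, $\alpha\le\beta\le1/4$ and $n\gtrsim\ell$. There are three regimes.

| Number of secret values | Order of $r^\star$ |
|---|---|
| $2/\alpha\le k\le n/(\alpha\ell)$ | $\beta\sqrt{\alpha kn/\ell}$ |
| $n/(\alpha\ell)\le k\le n/\alpha^3$ | $\beta\,(n/\ell)\log(1+\alpha k\ell/n)$ |
| $k\ge n/\alpha^3$ | $\beta n$ |

In the first regime, doubling the robustness costs two secret bits. A secret of $\log_2n+3\log_2(1/\alpha)$ bits is, up to constants, as good as an unlimited one. The rates are attained with perfect perception, and allowing a total variation distortion of $1/2$ does not improve their order.

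The converse is based on a transport inequality (Theorem 2). For any $k$ bounded functions on a product space, there is one measure-preserving Markov kernel that brings the expectation of every function close to its mean, from every starting point. On average it changes only $O(\sqrt{nk})$ coordinates, and it can be run with polynomially many function evaluations. For perfect-perception schemes whose tests are invariant under relabeling of tokens, this gives a square-root bound for *every* LLM (Corollary 2).

The matching scheme keeps the coupling of CC and changes the partition (Theorem 3). It couples blocks of tokens, and a variant tolerates insertions and deletions at the price of a factor $O(\log n)$. For fixed $\alpha$ and large enough $k$ and $n$, a token-level scheme also attains the optimal order under substitutions (Proposition 2).

**Related Work.** Optimal detection with a model-agnostic test is studied in [1, 2, 8, 9], and a sufficient key rate for covert multi-bit watermarking is given in [10]. Robust constructions use long key sequences [5] or computational assumptions [11, 12]. On the negative side, [13] removes watermarks with quality and perturbation oracles, and [14] shows that no scheme survives a corruption rate above $1-1/m$ on $m$ symbols. Neither bound depends on the size of the key. The effect of exposing part of the key is studied empirically in [15].

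When the attacker knows the test, the scale $\sqrt n$ comes from concentration of measure [16] and its algorithmic versions [17, 18]. These results concern one target set or distribution. Transporting several measures with one kernel is formalized in [19]. In channel coding, Langberg [20] showed that logarithmically many secret bits suffice against adversarial errors.

Our attack uses the Metropolis rule and the Fisher information estimate of Smirnov and Vershynin [21], who keep a random walk inside a cube by discarding steps. We add a resampling step that extends their rule to arbitrary nonlinear tests, preserves the text distribution, and gives a guarantee for each input. Other borrowed tools are credited where they are used. We know of no earlier answer to the question addressed here: *how many edits can a watermark survive when its secret takes $k$ values?*

## 2 Optimal Robust Watermarking

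In this section we formulate the problem and state the optimal trade-off. Logarithms are natural unless marked otherwise. All proofs are in Appendix A.

### 2.1 Problem Setting

Let $\mathcal X=[1:m]$ be the vocabulary. A model $Q$ specifies a next-token distribution $Q(\cdot|x^{i-1})$ for every prefix, and hence a distribution on $\mathcal X^n$. For $\lambda\in[1/m,1)$, let $\mathcal Q_\lambda$ be the class of models with
$$
\|Q(\cdot|x^{i-1})\|_\infty\le\lambda\qquad\text{for all } i\text{ and }x^{i-1}.
$$
The dependence on the prefix is otherwise arbitrary.

Alice and Bob share $S\sim\mathsf{Unif}[1:k]$, which is used for one text. A *scheme* consists of:

- public randomness $B$, independent of $S$;
- tests $g_{s,b}$, where $g_{s,b}(y)\in[0,1]$ is the probability that Bob declares $y$ watermarked;
- for each $Q\in\mathcal Q_\lambda$, a conditional distribution $Q_{X|S,B}$ on $\mathcal X^n$ from which Alice samples.

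Neither the law of $B$ nor the tests depend on $Q$.

An *attack* is a Markov kernel from $(X,B)$ to a text $Y$. It may depend on the scheme and on $Q$. Its cost is $\mathbb E\,d(X,Y)$, an average distortion as in [22]. Here $d$ is either the Hamming distance $d_H$ on $\mathcal X^n$ or the edit distance $d_E$, which also allows insertions and deletions.

### 2.2 A Detection-Perception-Robustness Perspective

Given $B=b$, Charlie sees a text with distribution $\bar Q_b=\frac1k\sum_sQ_{X|s,b}$.

**Definition 1.** A scheme is *$(\alpha,\beta,r)$-robust with perception $\alpha_p$* if:

1. $\mathbb E\,g_{S,B}(y)\le\alpha$ for every fixed text $y$;
2. $\mathbb E\,\mathsf{TV}(\bar Q_B,Q)\le\alpha_p$ for every $Q\in\mathcal Q_\lambda$;
3. $\mathbb E\,g_{S,B}(Y)\ge1-\beta$ for every $Q\in\mathcal Q_\lambda$ and every attack of cost at most $r$.

We write $r^\star$ for the supremum of the $r$ for which such a scheme exists.

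The case $\alpha_p=0$ is *perfect perception*: $X$ has law $Q$ and is independent of $B$.

### 2.3 Characterizing the Optimal Trade-off

Throughout, let
$$
\ell=\log\frac1\alpha,\qquad D=(1-\lambda)n,\qquad h=\log\frac1{\lambda(1-\lambda)},\qquad z=\sqrt{\frac{\alpha k\ell}{D}},
$$
$$
\Psi=\min\Big\{D,\ \frac D\ell\log(1+z)\Big\}.
$$
The letters $c,c_1,C$ denote positive universal constants, which we have not optimized.

**Theorem 1 (Max-min robustness).** *Let $0<\alpha\le1/100$, $\alpha\le\beta\le1/4$, $0\le\alpha_p\le1/2$ and $D\ge1600\,\ell$.*

*(a) For every $k$ and for both distances, an $(\alpha,\beta,r)$-robust scheme with perception $\alpha_p$ has $r\le Ch\beta\Psi$.*

*(b) If $k\ge2/\alpha$, some scheme with perfect perception is $(\alpha,\beta,c\beta\Psi)$-robust under $d_H$.*

*(c) Let $q=\lceil\log(4n)/\log(1/\lambda)\rceil$. If $k\ge2/\alpha$ and $D\ge40q\ell$, some scheme with perfect perception is $(\alpha,\beta,c\beta\Psi/q)$-robust under $d_E$.*

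Thus $c\beta\Psi\le r^\star\le Ch\beta\Psi$ under substitutions when $k\ge 2/\alpha$. For fixed $\lambda$, the bounds match in $n$, $k$, $\alpha$ and $\beta$ simultaneously. Inverting them gives the number of secret bits up to an additive constant.

**Corollary 1 (Secret bits).** *Under the assumptions of Theorem 1, let $0\le r\le c_1\beta D/\ell$. The least $k$ that admits an $(\alpha,\beta,r)$-robust scheme under $d_H$ satisfies*
$$
\log_2k=\log_2\frac1\alpha+\log_2\Big(1+\frac{r^2\ell}{\beta^2D}\Big)+O(1+\log h).
$$

The first term is the cost of detection, and corresponds to the bound $1-1/(2k)$ of [1]. The second is the cost of robustness.

**Remark 1 (Hard budgets).** Suppose instead that attacks must satisfy $d(X,Y)\le r$ almost surely. Parts (b) and (c) still hold, and the proof of (a) gives $r\le Ch\Psi$. The order is therefore unchanged when $\beta$ is fixed.

## 3 An Erasure Attack

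A typical text may be accepted under about $\alpha k$ values of the secret, and Charlie does not know which one Bob holds. Concentration of measure lets him escape any one of these tests. Escaping them one at a time is too expensive, and later edits could undo earlier ones. We handle all the tests together.

### 3.1 Simultaneous Erasure

Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product distribution on $\mathcal X^n$, and let $g=(g_1,\dots,g_k):\mathcal X^n\to[0,1]^k$. For every prefix $y^i$, define
$$
M_i(y^i)=\mathbb E\,g(y^i,Z_{i+1},\dots,Z_n)\in\mathbb R^k,\qquad Z\sim\mu .
$$
For $\eta\in(0,1]$, let $\phi$ be the probability density
$$
\phi(w)=\prod_{s=1}^k\frac1\eta\cos^2\Big(\frac{\pi w_s}{2\eta}\Big)\quad\text{on }(-\eta,\eta)^k,
$$
extended by zero.

**Algorithm 1: Simultaneous erasure of a text $x$**

1. Draw $W_0\sim\phi$.
2. For $i=1,\dots,n$:
   - Draw $Z_i\sim\mu_i$ and set $v_i=M_i(Y^{i-1},x_i)-M_i(Y^{i-1},Z_i)$.
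   - With probability $\min\{1,\phi(W_{i-1}+v_i)/\phi(W_{i-1})\}$, **keep** the token: $Y_i=x_i$ and $W_i=W_{i-1}+v_i$.
   - Otherwise **replace** it: $Y_i=Z_i$ and $W_i=W_{i-1}$.
3. Output $Y$.

For each test, $W_i-W_0$ records the evidence gained by keeping original tokens rather than resampling them. The Metropolis rule keeps this record small.

Let $\tau_i=1-\|\mu_i\|_2^2$ and $V_i=\mathbb E_\mu\|M_i-M_{i-1}\|_2^2$.

**Theorem 2 (Simultaneous erasure).** *Algorithm 1 has the following properties.*

*(a) For every input $x\in\mathcal X^n$ and every $s$, $\ |\mathbb E\,g_s(Y)-\mathbb E_\mu g_s|\le\eta$.*

*(b) If the input is $X\sim\mu$, then $Y\sim\mu$.*

*(c) If the input is $X\sim\mu$, then*
$$
\mathbb E\,d_H(X,Y)\le\sum_{i=1}^n\min\Big\{\tau_i,\ \frac{\pi}{\sqrt2\,\eta}\sqrt{\tau_iV_i}\Big\}\le\frac{\pi}{\sqrt2\,\eta}\sqrt{n\sum_{s=1}^k\mathrm{Var}_\mu(g_s)} .
$$

*(d) A Monte Carlo version uses $O(k^2n^3/\eta^2)$ evaluations of the functions $g_s$. It satisfies (b) exactly, (a) with $2\eta$ in place of $\eta$, and (c) with two additional edits.*

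Because (a) holds for each input, it holds however Alice has correlated $X$ with $S$.

### 3.2 Consequences for Individual Models

The attack is not confined to independent tokens. Call a model *$\vartheta$-contracting*, with $\vartheta<1$, if there are $c_{ij}\ge0$ such that $\sum_ic_{ij}\le\vartheta$ for all $j$ and
$$
\mathsf{TV}\big(Q(\cdot|x^{i-1}),Q(\cdot|y^{i-1})\big)\le\sum_{j<i}c_{ij}\mathbf 1\{x_j\ne y_j\}.
$$
Call a scheme *label-invariant* if applying any fixed permutation of $\mathcal X$ at each position preserves the law of the random table $(g_{s,B}(y))_{s,\,y\in\mathcal X^n}$. Sequential CC with independent, permutation-invariant partitions is an example.

**Corollary 2.** *Consider a scheme with perfect perception and false-alarm probability at most $\alpha$, and let $\eta\in(0,1]$. In each case below, some attack achieves $\mathbb E\,g_{S,B}(Y)\le\alpha+\eta$.*

*(i) If $Q$ is $\vartheta$-contracting, the cost is at most $\frac{\pi}{\sqrt2\,\eta(1-\vartheta)}\sqrt{\alpha kn}$, and $Y$ has law exactly $Q$.*

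*(ii) If the scheme is label-invariant, then for every model $Q$ on which it has perfect perception, the cost is at most $\frac{\pi}{\sqrt2\,\eta}\sqrt{\alpha kn}$. This attack does not depend on $Q$.*

Theorem 1(a) needs one more observation. Reveal the tokens in random order. By hypercontractivity, a test that rarely accepts accumulates almost all of its variance in the last $O(hn/\ell)$ steps. The first bound in Theorem 2(c) then produces the logarithm in $\Psi$.

## 4 A Robust Watermarking Scheme

The scheme uses the secret in two ways. One part selects a bin of a random partition, as in CC. The other selects which portion of the text is partitioned, so that Charlie must attack every portion.

### 4.1 A Locality-Sensitive Correlated Channel

Fix $\theta\in(0,1/2]$, $u>0$ and a positive integer $K\le k$. Split $[1:k]$ into $G=\lfloor k/K\rfloor$ groups, each of size at least $K$ and less than $2K$. Fix a positive integer $L\le G$ and assign the groups cyclically to *locations* $1,\dots,L$. The location $J$ of the group containing $S$ satisfies
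$$
\Pr(J=j)\le\Big\lceil\frac GL\Big\rceil\frac{2K}k\le\frac4L. \tag{1}
$$

Location $j$ has a *feature map* $F_j$, which sends a text to a subset of a finite set $\mathcal F$. The maps may be random, in which case they are part of $B$. Write $\Delta_j(x,y)=|F_j(x)\triangle F_j(y)|$.

Consider a group $\mathcal G$ with location $j$. For $\omega\in\{\pm1\}^{\mathcal F}$, define the probability mass function
$$
p_x(\omega)=2^{-|\mathcal F|}\prod_{a\in F_j(x)}(1+\theta\omega_a).
$$
Let $B$ contain independent $\mathsf{Exp}(1)$ variables $E_{s,\omega}$, independent of the feature maps, and set
$$
T_s(x)=\min_\omega\frac{E_{s,\omega}}{p_x(\omega)},\qquad f_{\mathcal G}(x)=\operatorname*{argmin}_{s\in\mathcal G}T_s(x).
$$
The map $f_{\mathcal G}$ is a random partition of texts. It is an instance of correlated sampling by exponential races [23, 24]. Locality-sensitive partitions have been used for semantic watermarking in [25].

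**Algorithm 2: Locality-sensitive CC watermark**

1. **Alice:** Let $\mathcal G$ be the group of $S$. Given $B$, find the law of $H=f_{\mathcal G}(X')$ for $X'\sim Q$, and a maximal coupling $P_{S,H}$ of $\mathsf{Unif}(\mathcal G)$ with this law.
2. Sample from $Q_{X|s,b}(x)=|\mathcal G|\,Q(x)\,P_{S|H}(s|f_{\mathcal G}(x))$.
3. **Bob:** Declare $y$ watermarked if $T_S(y)\le e^u\min_{s\in\mathcal G}T_s(y)$.

Step 2 is the correlated channel of [1]. Step 3 relaxes their test $f(y)=S$ by a margin $u$.

### 4.2 Theoretical Analysis of the Scheme

**Proposition 1.** *Fix the feature maps and a group $\mathcal G$ with location $j$.*

*(i) A fixed text is accepted under a fixed $s\in\mathcal G$ with probability at most $e^u/K$.*

*(ii) If $f_{\mathcal G}(x)=s$ and $\Delta_j(x,y)\le u/(4\theta)$, then $y$ is accepted under $s$.*

*(iii) For fixed $x,x'$, $\ \Pr(f_{\mathcal G}(x)=f_{\mathcal G}(x'))\le1/|\mathcal G|+e^{-\theta^2\Delta_j(x,x')/8}$.*

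The margin in (ii) scales as $1/\theta$, while texts decorrelate in (iii) at distance $1/\theta^2$. This difference is the source of the square root.

Let $X',X''\sim Q$ be independent of each other and of $B$, and put
$$
\xi=\max_j\mathbb E\,e^{-\theta^2\Delta_j(X',X'')/8}.
$$

**Theorem 3 (Performance of the scheme).** *Suppose that $\sum_j\Delta_j(x,y)\le2q\,d(x,y)$ for all $x,y$. Then Algorithm 2 has perfect perception and false-alarm probability at most $e^u/K$. Under any attack of cost at most $r$, its miss probability is at most*
$$
\frac12\sqrt{2K\xi}+\frac{32\,q\theta r}{uL}.
$$

### 4.3 Choosing the Features

For substitutions, take $L\le n$ disjoint blocks of $\lfloor n/L\rfloor$ consecutive positions, and let $F_j(x)=\{(i,x_i):i\text{ in block }j\}$. The hypothesis of Theorem 3 holds for $d_H$ with $q=1$.

For edit distance, take $q$ as in Theorem 1(c). Color the strings in $\mathcal X^q$ independently and uniformly with $L$ colors. Let $F_j(x)$ be the set of length-$q$ substrings of $x$ that have color $j$. One edit removes at most $q$ substrings and creates at most $q$, so the hypothesis holds for $d_E$.

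**Lemma 1.** *Let $Q\in\mathcal Q_\lambda$. Block features satisfy $\xi\le\exp(-\theta^2D/(80L))$. Substring features satisfy the same bound if $n\ge4q$ and $\theta^2q\le10L$.*

Parts (b) and (c) of Theorem 1 follow by a choice of parameters. Additional secret values are first spent on more locations, until $L$ is of order $D/\ell$. After that they are spent on a larger margin $u$.

## 5 Sequential Watermarking

Algorithm 2 uses the law of many tokens at once, and we make no claim about its running time. Call a scheme *token-level* if Alice emits each token using only the next-token distributions along the text generated so far. The square-root law persists under this restriction.

**Proposition 2.** *Let $0<\alpha\le1/100$, $\alpha\le\beta\le1/4$ and $\gamma=802/(1-\lambda)^2$. Suppose that $k\ge\alpha^{-\gamma}$ and $(1-\lambda)^2n\ge6400\,\ell$. Then some token-level scheme with perfect perception is $(\alpha,\beta,r)$-robust under $d_H$, with*
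$$
r=c\beta\min\big\{\sqrt{\alpha^\gamma kn\ell},\ D\big\}.
$$

For fixed $\lambda$ and $\alpha$, this matches Theorem 1(a). Bob uses a red-green count [3] on a secret block. Alice tilts each token toward the secret green list, and centers the tilt at its posterior mean so that the text distribution is unchanged. Tracking a posterior in this way is an idea from feedback coding and steganography [26, 27].

## 6 Conclusion

For a single text and a fixed min-entropy constraint, we determined the order of the optimal trade-off between secret side information, error probabilities and adversarial substitutions, in the range of Theorem 1. Public randomness cannot replace the secret, and moderate perception does not help. Still, logarithmically many secret bits give robustness of the best possible order, without computational assumptions. In particular, the converse places no new restriction on long keys.

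The exact dependence on $\lambda$, the logarithmic gap for edit distance, and the dependence on small $\beta$ under a hard budget remain open. So does the best dependence on $\alpha$ for token-level schemes.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Theorem 2

**(a)** Fix the input $x$. Whether the token is kept or replaced,
$$
M_i(Y^i)-W_i=M_i(Y^{i-1},Z_i)-W_{i-1}. \tag{2}
$$
The token $Z_i\sim\mu_i$ is independent of the past. So the conditional expectation of the right side is $M_{i-1}(Y^{i-1})-W_{i-1}$. Since $\mathbb EW_0=0$, iterating gives
$$
\mathbb E[g(Y)-W_n]=\mathbb E_\mu g .
$$
A move to a point where $\phi=0$ is never accepted, so $W_n\in(-\eta,\eta)^k$. This proves (a).

**(b)** We show by induction that $(Y^i,W_i)\sim\mu_1\otimes\dots\otimes\mu_i\otimes\phi$. The pair $(X_i,Z_i)$ is independent of $(Y^{i-1},W_{i-1})$. Condition on $Y^{i-1}$, and write
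$$
v_{ab}=M_i(Y^{i-1},a)-M_i(Y^{i-1},b)=-v_{ba}.
$$
The outcome $(Y_i,W_i)=(a,w)$ arises in two ways.

- The token is kept and $(X_i,Z_i)=(a,b)$. This has density $\mu_i(a)\mu_i(b)\min\{\phi(w-v_{ab}),\phi(w)\}$.
- The token is replaced and $(X_i,Z_i)=(b,a)$. This has density $\mu_i(b)\mu_i(a)\big[\phi(w)-\min\{\phi(w),\phi(w+v_{ba})\}\big]$.

The minima cancel. Summing over $b$ gives $\mu_i(a)\phi(w)$, which completes the induction.

**(c)** Given $(Y^{i-1},X_i,Z_i)$, the state $W_{i-1}$ has density $\phi$. We bound the probability of replacement as in [21]. The function $\phi$ is continuously differentiable on $\mathbb R^k$. Under $\phi$, the coordinates $-\frac\pi\eta\tan\frac{\pi w_s}{2\eta}$ of $\nabla\log\phi$ are independent, with mean zero and variance $\pi^2/\eta^2$. The probability of replacement is therefore
$$
\frac12\int|\phi(w+v_i)-\phi(w)|\,dw\le\frac12\int|\langle\nabla\phi(w),v_i\rangle|\,dw\le\frac\pi{2\eta}\|v_i\|_2,
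$$
where the last step is Cauchy–Schwarz.

An edit also requires $X_i\ne Z_i$, which has probability $\tau_i$. By (b), $\mathbb E\|v_i\|_2^2=2V_i$. Hence
$$
\Pr(X_i\ne Y_i)\le\mathbb E\Big[\mathbf 1\{X_i\ne Z_i\}\min\Big\{1,\frac\pi{2\eta}\|v_i\|_2\Big\}\Big]\le\min\Big\{\tau_i,\frac\pi{2\eta}\sqrt{2\tau_iV_i}\Big\}.
$$
This is the first bound. The second follows from Cauchy–Schwarz and $\sum_iV_i=\sum_s\mathrm{Var}_\mu(g_s)$.

**(d)** At step $i$, draw $N=\lceil kn^2/\eta^2\rceil$ fresh suffixes from $\mu$. Use the same suffixes to estimate both terms of $v_i$, and run the algorithm with the estimate $\hat v_i$. In total this takes $2nNk$ evaluations.

Given the suffixes, $\hat v_i$ is antisymmetric in the two tokens. So the proof of (b) is unchanged.

The estimate is conditionally unbiased, and each coordinate has conditional variance at most $1/N$. Identity (2) acquires the extra term $\mathbf 1\{\text{keep}\}(v_i-\hat v_i)$. The bias in (a) thus grows by at most $n/\sqrt N\le\eta$.

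Finally, $\mathbb E\|\hat v_i\|_2^2\le2V_i+k/N$. The cost grows by at most $\frac\pi{2\eta}n\sqrt{k/N}\le\pi/2<2$. $\square$

### A.2 Proof of Corollary 2

In both cases Charlie uses the functions $g_s=g_{s,B}$ and a reference law $\mu$ that does not depend on $B$. His own randomness is independent of $(X,S,B)$. Property (a) then gives
$$
\mathbb E\,g_{S,B}(Y)\le\mathbb E[\mathbb E_\mu g_{S,B}]+\eta\le\alpha+\eta .
$$
Also,
$$
\mathbb E\sum_s\mathrm{Var}_\mu(g_{s,B})\le\mathbb E\sum_s\mathbb E_\mu g_{s,B}\le\alpha k. \tag{3}
$$

**(i)** Take $\mu=Q$, and define $M_i(y^i)$ by continuing $y^i$ with the model. At step $i$, first turn $X_i$ into a token $X_i'$ through a maximal coupling of $Q(\cdot|X^{i-1})$ and $Q(\cdot|Y^{i-1})$, as in [16]. Then run step $i$ of Algorithm 1 with $X'_i$ in place of $x_i$ and with $Z_i\sim Q(\cdot|Y^{i-1})$.

Identity (2) and the proof of (a) are unchanged. By perfect perception, $X\sim Q$ given $B$. So, given $B$ and everything before step $i$, the tokens $X_i'$ and $Z_i$ are independent with law $Q(\cdot|Y^{i-1})$. The proofs of (b) and (c) therefore apply. With (3) and Jensen's inequality, they give $Y\sim Q$ and
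$$
\sum_i\Pr(X_i'\ne Y_i)\le\frac\pi{\sqrt2\,\eta}\sqrt{\alpha kn}.
$$
By contraction, $\sum_i\Pr(X_i\ne X_i')\le\vartheta\,\mathbb E\,d_H(X,Y)$. Adding the two bounds and rearranging proves (i).

**(ii)** Take $\mu$ uniform on $\mathcal X^n$. Let $\kappa(x;g)$ be the expected number of edits made by Algorithm 1 on input $x$. For a position-wise relabeling $\sigma$, the definition of the algorithm gives $\kappa(x;g\circ\sigma)=\kappa(\sigma x;g)$.

Relabelings act transitively on $\mathcal X^n$. By label invariance, $\mathbb E_B\,\kappa(x;g_{\cdot,B})$ does not depend on $x$. It therefore equals its average over $x\sim\mu$, which is at most $\frac\pi{\sqrt2\,\eta}\sqrt{\alpha kn}$ by Theorem 2(c) and (3). Since $X$ is independent of $B$, this bounds the cost. $\square$

### A.3 Proof of Theorem 1(a)

**The model.** If $\lambda\ge1/2$, let $\nu=(\lambda,1-\lambda,0,\dots,0)$. Otherwise let $\nu$ be uniform on $\lceil1/\lambda\rceil$ tokens. Take $Q=\mu=\nu^{\otimes n}\in\mathcal Q_\lambda$.

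In both cases $\tau:=1-\|\nu\|_2^2\le2(1-\lambda)$. The smallest positive mass $p$ of $\nu$ satisfies $e^{-h}\le p\le1/2$. Also $h\ge\log4>1$.

**Hypercontractivity.** Let $\mathsf T_\sigma$ be the operator that independently keeps each coordinate with probability $\sigma$ and otherwise resamples it from $\nu$. We use the following result [28, Theorems 3.5 and A.1, with tensorization]. Let $a(p)=\frac{1-2p}{\log(1/p-1)}$, with $a(1/2)=1/2$. Then, for all $f$ and $\rho\in(0,1]$,
$$
\|\mathsf T_{\sqrt\rho}f\|_{L^2(\mu)}\le\|f\|_{L^{t}(\mu)},\qquad t=1+\rho^{2a(p)}.
$$
The number $a(p)$ is the logarithmic mean of $p$ and $1-p$, so it increases on $(0,1/2]$. As $e^{-h}\le1/4$, we get $a(p)\ge a(e^{-h})\ge1/(2h)$. The inequality therefore also holds with $t=1+\rho^{1/h}$.

Let $f$ take values in $[0,1]$ and have mean $\bar f\le\sqrt\alpha$. Let $I_j$ be a uniformly random set of $j\ge1$ positions, and put $\rho=j/n$. Write $f=\sum_Af_A$ for the orthogonal (Hoeffding) decomposition. Then $\mathbb E[f|X_{I}]=\sum_{A\subseteq I}f_A$ and $\mathsf T_\sigma f=\sum_A\sigma^{|A|}f_A$. Since $\Pr(A\subseteq I_j)\le\rho^{|A|}$,
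$$
\mathbb E\big(\mathbb E[f|X_{I_j}]\big)^2\le\|\mathsf T_{\sqrt\rho}f\|_2^2\le\bar f^{\,2/(1+\rho^{1/h})}\le\bar f\exp\Big(-\frac{\ell(n-j)}{4hn}\Big). \tag{4}
$$
The last step uses $\bar f\le e^{-\ell/2}$ and
$$
\frac2{1+\rho^{1/h}}\ge1+\frac{1-\rho^{1/h}}2\ge1+\frac{1-\rho}{2h}.
$$

**The cost under $\mu$.** Given $B$, call $s$ *light* if $\mathbb E_\mu g_{s,B}\le\sqrt\alpha$. By Markov's inequality, $S$ fails to be light with probability at most $\sqrt\alpha\le0.1$.

Charlie runs Algorithm 1 on the light tests, with $\eta=1/20$, visiting the positions in a uniformly random order. Suppose first that the input has law $\mu$ and is independent of $B$. Martingale increments are orthogonal, so (4) and (3) give
$$
\mathbb E\sum_{i\le j}V_i\le\mathbb E\|M_j\|_2^2\le\alpha k\exp\Big(-\frac{\ell(n-j)}{4hn}\Big),
$$
where the expectations include $B$ and the order.

Let $w=\lceil8hn/\ell\rceil$. For $t=0,1,\dots$, let window $t$ consist of the steps $j$ with $tw\le n-j<(t+1)w$. The expected sum of the $V_j$ in window $t$ is at most $\alpha ke^{-2t}$. Since $n\ge\ell$, we have $w\tau\le N:=18hD/\ell$.

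Apply Theorem 2(c), Cauchy–Schwarz within each window, and Jensen's inequality. The expected number of edits is at most
$$
\sum_{t\ge0}\min\big\{N,\ 45\sqrt{N\alpha k}\,e^{-t}\big\}\le N\sum_{t\ge0}\min\{1,11z\,e^{-t}\}.
$$
For $y>0$ we have $\sum_{t\ge0}\min\{1,ye^{-t}\}\le5\log(1+y)$. Indeed, the sum is at most $1.6y$ when $y\le1$, and at most $\log y+2.6$ when $y>1$. Also $\log(1+11z)\le11\log(1+z)$.

The expected number of edits is thus at most $990\,h\frac D\ell\log(1+z)$. It is also at most $n\tau\le2D$. Hence it is at most
$$
r_0:=1000\,h\Psi .
$$

**The attack.** Charlie computes $Y$ as above. He outputs $Y$ if $d_H(X,Y)\le20r_0$, and otherwise aborts and outputs $X$.

Under $\mu\times P_B$, he aborts with probability at most $0.05$. The true law of $(X,B)$ is within $\alpha_p\le1/2$ of $\mu\times P_B$ in total variation. So on watermarked text he aborts with probability at most $0.55$. By Theorem 2(a),
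$$
\mathbb E\big[\mathbf 1\{S\text{ light}\}\,g_{S,B}(Y)\big]\le\alpha+\eta\le0.06 .
$$
Bob therefore accepts with probability at most $0.55+0.1+0.06=0.71$. The miss probability is at least $0.29>\beta$, and the attack never makes more than $20r_0$ substitutions. This proves Remark 1.

Finally, let Charlie use this attack with probability $4\beta$ and otherwise do nothing. The cost is at most $80\beta r_0$, and the miss probability is at least $1.16\beta$. Since $d_E\le d_H$, part (a) follows for both distances. $\square$

### A.4 Proof of Proposition 1

**(i)** Since $\sum_\omega p_y(\omega)=1$, the variables $T_s(y)$, $s\in\mathcal G$, are independent $\mathsf{Exp}(1)$. The acceptance probability is $e^u/(e^u+|\mathcal G|-1)\le e^u/K$.

**(ii)** Write $\Delta=\Delta_j(x,y)$. As $|\log(1\pm\theta)|\le2\theta$, every ratio $p_x(\omega)/p_y(\omega)$ lies in $[e^{-2\theta\Delta},e^{2\theta\Delta}]$. Hence, for every $s'\in\mathcal G$,
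$$
T_s(y)\le e^{2\theta\Delta}T_s(x)\le e^{2\theta\Delta}T_{s'}(x)\le e^{4\theta\Delta}T_{s'}(y)\le e^uT_{s'}(y).
$$

**(iii)** Let $E^*_\omega=\min_{s\in\mathcal G}E_{s,\omega}$, attained at $s^*_\omega$. The labels $s^*_\omega$ are independent, uniform on $\mathcal G$, and independent of all the minima.

We have $f_{\mathcal G}(x)=s^*_{\omega(x)}$, where $\omega(x)=\operatorname{argmin}_\omega E^*_\omega/p_x(\omega)$ has law $p_x$. If $\omega(x)\ne\omega(x')$, the two labels agree with probability $1/|\mathcal G|$. Moreover,
$$
\Pr(\omega(x)=\omega(x'))\le\sum_\omega\min\{p_x(\omega),p_{x'}(\omega)\}\le\sum_\omega\sqrt{p_x(\omega)p_{x'}(\omega)}=\Big(\frac{\sqrt{1+\theta}+\sqrt{1-\theta}}2\Big)^{\Delta_j(x,x')}.
$$
The square of the base is $(1+\sqrt{1-\theta^2})/2\le e^{-\theta^2/4}$. $\square$

### A.5 Proof of Theorem 3

Averaging $Q_{X|s,b}$ over $s$ in any one group gives $Q$. So perception is perfect, and the group of $S$ is independent of $(X,B)$. It is then also independent of $(X,Y,B)$. The false-alarm bound is Proposition 1(i).

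By Proposition 1(ii), a miss requires $f_{\mathcal G}(X)\ne S$ or $\Delta_J(X,Y)>u/(4\theta)$.

Given $B$ and the group, the first event has probability $\mathsf{TV}(P_H,\mathsf{Unif}(\mathcal G))$, because the coupling is maximal. We bound this as in the leftover hash lemma [29]. By Cauchy–Schwarz, Jensen's inequality and Proposition 1(iii),
$$
\mathbb E\,\mathsf{TV}(P_H,\mathsf{Unif}(\mathcal G))\le\frac12\sqrt{|\mathcal G|\Pr\big(f_{\mathcal G}(X')=f_{\mathcal G}(X'')\big)-1}\le\frac12\sqrt{2K\xi}.
$$
For the second event, independence and (1) give
$$
\mathbb E\,\Delta_J(X,Y)\le\frac4L\,\mathbb E\sum_j\Delta_j(X,Y)\le\frac{8qr}L .
$$
Markov's inequality completes the proof. $\square$

### A.6 Proof of Lemma 1

We use $1-e^{-y}\ge4y/5$ for $0\le y\le1/16$.

**Blocks.** Here $\Delta_j$ is twice the number of disagreements in block $j$. Given $X''$ and the earlier tokens of $X'$, each position disagrees with probability at least $1-\lambda$. The block has at least $n/(2L)$ positions. Therefore
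$$
\xi\le\big(1-(1-\lambda)(1-e^{-\theta^2/4})\big)^{n/(2L)}\le e^{-\theta^2D/(10L)}.
$$

**Substrings.** Call a position $i\le n-q+1$ *new* if the length-$q$ substring of $X'$ starting at $i$ occurs neither in $X''$ nor at an earlier starting position of $X'$. Let $R$ count the new positions. They give distinct substrings, each of which has color $j$ independently with probability $1/L$. Averaging over the coloring, with $\zeta=\theta^2/(10L)$,
$$
\xi\le\mathbb E\Big(1-\frac{1-e^{-\theta^2/8}}L\Big)^R\le\mathbb E\,e^{-\zeta R}.
$$

Condition on $X''$ and on the first $i-1$ tokens of $X'$. At most $2n$ coincidences can prevent $i$ from being new. Each of them determines the next $q$ tokens; for an overlapping earlier occurrence, it does so recursively. So $i$ is new with conditional probability at least $1-2n\lambda^q\ge1/2$.

Let $R_o$ count the new positions congruent to $o$ modulo $q$. Each class has at least $n/q-2\ge n/(2q)$ positions. Within a class, the status of a position is determined before the next substring begins. Hölder's inequality then gives
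$$
\mathbb E\,e^{-\zeta R}\le\prod_{o=1}^q\big(\mathbb E\,e^{-\zeta qR_o}\big)^{1/q}\le\Big(\frac{1+e^{-\zeta q}}2\Big)^{n/(2q)}\le e^{-\zeta n/8}.
$$
The last step uses $\zeta q\le1$ and $(1+e^{-y})/2\le e^{-y/4}$ on $[0,1]$. Since $n\ge D$, the lemma follows. $\square$

### A.7 Proof of Theorem 1(b) and (c)

For (b), use block features and set $q=1$. For (c), use substring features. Choose
$$
u=\min\{\ell,\log\max\{2,z\}\},\qquad K=\Big\lceil\frac{e^u}\alpha\Big\rceil,
$$
$$
L=\min\Big\{G,\Big\lfloor\frac D{1600\,\ell}\Big\rfloor\Big\},\qquad\theta=20\sqrt{\frac{L\ell}D}.
$$
We have $2\le\alpha k$ and $z\le\sqrt{\alpha k}\le\alpha k$. So $K\le k$ and $L\ge1$. Also $\theta\le1/2$. In case (c), the assumption $D\ge40q\ell$ gives $\theta^2q\le10L$ and $n\ge4q$.

The false-alarm probability is at most $e^u/K\le\alpha$. Lemma 1 gives $\xi\le\alpha^5$. Since $2K\le4\alpha^{-2}\le\alpha^{-3}$, the first term in Theorem 3 is at most $\alpha/2\le\beta/2$. The second is at most $\beta/2$ whenever
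$$
r\le\frac{\beta uL}{64\,q\theta}=\frac{\beta u}{1280\,q}\sqrt{\frac{LD}\ell}. \tag{5}
$$

Next,
$$
G\ge\frac k{2K}\ge\frac{\alpha k}{4e^u}=\frac{z^2D}{4e^u\ell}.
$$
As $e^u\le\max\{2,z\}$, it follows that $L\ge\frac D{3200\,\ell}\min\{1,z^2\}$. Checking the cases $z\le2$ and $z>2$ shows that
$$
u\min\{1,z\}\ge\tfrac12\min\{\ell,\log(1+z)\}.
$$
Hence the right side of (5) is at least $c\beta\Psi/q$. $\square$

### A.8 Proof of Corollary 1

Suppose that a robust scheme exists, and let $X'\sim Q$ be independent of $B$. Without any attack,
$$
1-\beta\le\mathbb E\max_sg_{s,B}(X)\le\alpha_p+\mathbb E\sum_sg_{s,B}(X')\le\tfrac12+\alpha k .
$$
So $\alpha k\ge1/4$. Theorem 1(a) and $\log(1+z)\le z$ also give $r\le Ch\beta\sqrt{\alpha kD/\ell}$. Together these show that $\alpha k$ is at least a universal constant times $h^{-2}\big(1+r^2\ell/(\beta^2D)\big)$.

Conversely, $\Psi\ge\frac D{2\ell}\min\{1,z\}$. Take $c_1=c/2$, with $c$ from Theorem 1(b). That theorem provides a scheme whenever
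$$
\alpha k\ge2+\frac{r^2\ell}{c_1^2\beta^2D}. \qquad\square
$$

### A.9 Proof of Proposition 2

Use the groups and blocks of Section 4, with
$$
K=\lceil\alpha^{-\gamma}\rceil,\qquad L=\min\Big\{G,\Big\lfloor\frac{(1-\lambda)^2n}{6400\,\ell}\Big\rfloor\Big\},\qquad w=\Big\lfloor\frac nL\Big\rfloor .
$$
Put $a=\sqrt{2w\ell}$ and $\theta=10a/((1-\lambda)w)$. Then $\theta^2w=200\ell/(1-\lambda)^2$. Since $w\ge n/(2L)$, we have $\theta\le1/4$.

**The test.** Let $B$ consist of independent uniform signs $\varepsilon_{s,i}(x)$. Bob accepts $y$ if
$$
\Sigma(y):=\sum_{i\text{ in block }J}\varepsilon_{S,i}(y_i)\ge a .
$$
By Hoeffding's inequality, the false-alarm probability is at most $e^{-a^2/(2w)}=\alpha$.

**The coupling.** Write $Q_i=Q(\cdot|X^{i-1})$. Outside block $J$, Alice samples from $Q_i$. Inside it, she maintains a distribution $P_i$ on the group $\mathcal G$ of $S$, initially uniform. Define
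$$
U_{s,i}(x)=\varepsilon_{s,i}(x)-\sum_{s'\in\mathcal G}P_i(s')\varepsilon_{s',i}(x),\qquad\tilde U_{s,i}=U_{s,i}-\mathbb E_{Q_i}U_{s,i}.
$$
Then $|U_{s,i}|\le2$ and $|\tilde U_{s,i}|\le4$. Alice samples $X_i$ from $Q_i(x)(1+\theta\tilde U_{S,i}(x))$ and sets
$$
P_{i+1}(s)=P_i(s)\big(1+\theta\tilde U_{s,i}(X_i)\big).
$$
Since $\sum_sP_i(s)\tilde U_{s,i}\equiv0$, each $P_i$ is a probability distribution. By induction over the block,
$$
\Pr(S=s,X^i=x^i\mid B,\mathcal G)=Q(x^i)P_{i+1}(s).
$$
Thus $X\sim Q$ given $B$ and the group. Perception is perfect, and $J$ is independent of $(X,Y,B)$.

**The margin.** Let $\mathcal H_i$ be generated by $S$, $X^i$ and the signs at positions up to $i$. The signs at position $i$ are independent of $\mathcal H_{i-1}$. Inside the block, this gives
$$
\mathbb E[\varepsilon_{S,i}(X_i)\mid\mathcal H_{i-1}]=\theta\,(1-P_i(S))\,(1-\|Q_i\|_2^2)\ge\theta(1-\lambda)(1-P_i(S)).
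$$
Also, since $\mathrm{Var}_{Q_i}(U_{S,i})\le4$,
$$
\mathbb E[P_{i+1}(S)\mid\mathcal H_{i-1}]\le(1+4\theta^2)P_i(S).
$$
By the maximal inequality for nonnegative supermartingales, $P_i(S)$ reaches $1/2$ within the block with probability at most $2e^{4\theta^2w}/K\le2\alpha^2$. Otherwise the conditional means of the scores sum to at least $\theta(1-\lambda)w/2=5a$.

By the Azuma–Hoeffding inequality, $\Sigma(X)$ falls $2a$ below the sum of its conditional means with probability at most $\alpha^4$. So $\Sigma(X)\ge3a$, except with probability at most $2\alpha^2+\alpha^4\le\beta/2$.

**Robustness.** A substitution lowers $\Sigma$ by at most $2$. When $\Sigma(X)\ge3a$, a miss therefore requires more than $a$ substitutions in block $J$. By (1) and Markov's inequality, this has probability at most $4r/(La)$. It is at most $\beta/2$ if $r\le\beta La/8$.

Finally, $La\ge\sqrt{nL\ell}$ and
$$
L\ge\min\Big\{\frac{\alpha^\gamma k}4,\ \frac{(1-\lambda)^2n}{12800\,\ell}\Big\},
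$$
which gives the stated value of $r$. $\square$
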